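\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ptr}{\operatorname{tr}_2}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Parameter Symmetry Makes Stochastic Gradient Descent\\ Precondition Itself at Every Learning Rate}
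\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient noise moves stochastic gradient descent (SGD) along the symmetry orbits of the loss. It has been proposed that this motion ends at a noise equilibrium that does not depend on the initialization. We study this proposal for the actual iterates, at a fixed learning rate, when the loss depends on each weight matrix only through its row space. This is the matrix version of scale invariance, and its symmetries do not commute. For smooth losses with nondegenerate noise and critical points, we prove that SGD anneals itself and converges almost surely to a local minimum, for every learning rate and every full-rank initialization. The degenerate directions store a matrix preconditioner. Suppose that the Hessian at the minimum is a Kronecker product, which is automatic for a single $k\times(k+1)$ weight matrix. Then, for any noise covariance, the rescaled preconditioner has a limit that depends on neither the initialization nor the learning rate. This limit is the noise equilibrium exactly when the noise commutes with the left Hessian factor, and it is then the preconditioner of full-matrix AdaGrad or one-sided Shampoo. In every case it is optimal up to a logarithmic factor for the objective that those methods minimize.
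\end{abstract}

\section{Introduction}

With a constant learning rate $\eta>0$ and independent samples $z_t$, stochastic gradient descent (SGD) is the recursion
\begin{equation}\label{eq:sgd}
\theta_{t+1}=\theta_t-\eta\nabla\ell(\theta_t,z_t).
\end{equation}
Ziyin, Wang, Li and Wu \cite{zwlw} showed that, when $\ell$ has an exponential symmetry, gradient noise produces a drift along the degenerate direction. This \emph{Noether flow} points toward a \emph{noise equilibrium}, and they concluded that SGD forgets its initialization. Their fixed point theorem determines the sign of the drift along one one-parameter subgroup at a time, which leaves three questions open. Do the iterates really forget their initialization when there are many symmetries that do not commute? What happens when the fixed point lies at infinity, as it does under scale invariance? Is the point that the noise selects useful for optimization?

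We address these questions for losses with $\ell(M\theta,z)=\ell(\theta,z)$ for every invertible matrix $M$. When $\theta$ has one row, this is the symmetry created by normalization. With several rows it appears in subspace learning and in linear equilibrium layers. We work with \eqref{eq:sgd} itself, without a diffusion approximation or a small learning rate limit.

\paragraph{Contribution.} We show that
\begin{enumerate}[noitemsep,topsep=2pt]
\item at every learning rate, the symmetry makes SGD anneal itself and converge almost surely to a local minimum (Theorem~\ref{thm:anneal});
\item for Kronecker Hessians and arbitrary nondegenerate noise, the rescaled Gram matrix of the weights has a limit that is independent of the initialization and the learning rate (Theorem~\ref{thm:fixed});
\item this limit is the noise equilibrium if and only if a commutator vanishes, in which case plain SGD asymptotically takes the steps of full-matrix AdaGrad or one-sided Shampoo (Theorem~\ref{thm:fixed});
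\item for any Hessian, every possible limit is within a logarithmic factor of the optimal preconditioner in the AdaGrad objective (Theorem~\ref{thm:opt}).
\end{enumerate}
The main new tool is that the stationary covariance of preconditioned SGD is a monotone decreasing map of the inverse preconditioner (Lemma~\ref{lem:mono}). This makes the averaged Noether flow a contraction, with no need for an implicit regularizer.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:pre} gives the setting. Section~\ref{sec:theory} states the main results, and Section~\ref{sec:app} applies them. The proofs are in the Appendix.

\section{Related Works}\label{sec:related}

The closest work is Ref.~\cite{zwlw}, which builds on the noise balance law of Ref.~\cite{zlu}. Later papers derive representation alignment and sharpness from the minimizers of a gradient fluctuation penalty \cite{zxc,zc,xbcz}, without proving that SGD converges to them. For small learning rates, Ref.~\cite{lwa} derives the drift of SGD along a manifold of minimizers, and our averaged flow \eqref{eq:ode} is its counterpart at a fixed learning rate. With label noise that drift is a gradient flow. With general noise SGD can cycle \cite{dml}, and it can select initialization-dependent representations \cite{tsikouras}. Uniqueness of the limit for arbitrary noise is therefore not a general property of SGD.

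The idea that scale invariance tunes a \emph{scalar} learning rate is well known. Ref.~\cite{all} proves rates of convergence to stationarity that need no tuning of the learning rate of the scale-invariant weights. Refs.~\cite{wngrad,roburin,tk} relate normalization to scalar versions of AdaGrad, Adam and RMSProp, and Ref.~\cite{lla} studies the equilibrium under weight decay. Matrix preconditioners are usually built into the optimizer, as in AdaGrad \cite{dhs} and Shampoo \cite{shampoo}; see Refs.~\cite{adareg,xie} for their variational description and for one-sided Shampoo. We know of no earlier result in which plain SGD produces these matrix preconditioners.

Our probabilistic arguments adapt the ODE and Poisson equation methods of stochastic approximation \cite{bmp,benaim}. The classical theorem on avoiding saddles \cite{pemantle} does not cover our random, matrix-valued step sizes, so we give a direct proof.

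\section{Preliminaries}\label{sec:pre}

\paragraph{Setup and Notations.}
The model has $D$ weight matrices $\theta^i\in\R^{k_i\times(k_i+p_i)}$ with $k_i,p_i\ge1$. We place them on the diagonal of one matrix $\theta$ with $k=\sum_ik_i$ rows. Gradients, symmetry transformations and preconditioners are block diagonal in the same way, and formulas such as $\theta=A[I,w]$ are read block by block. The reader may take $D=1$. We write $\|\cdot\|$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. The samples, or minibatches, $z_t$ are i.i.d., and $L=\E_z\ell(\cdot,z)$.

\paragraph{Symmetry.}
We assume that, for $\theta$ of full row rank,
\begin{equation}\label{eq:sym}
\ell(M\theta,z)=\ell(\theta,z)\qquad\text{for every invertible block diagonal }M.
\end{equation}
Each symmetric $X$ then gives an exponential symmetry $\theta\mapsto e^{\lambda X}\theta$ in the sense of Ref.~\cite{zwlw}. The loss depends only on the tuple $[\theta]$ of row spaces. This is a point of a product $\cM$ of Grassmannians, a compact manifold of dimension $n=\sum_ik_ip_i$. We allow the loss to be defined only on an open set $\cO\subseteq\cM$.

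\begin{assumption}\label{ass}
The following hold throughout the paper.
\begin{enumerate}[label=(\roman*),noitemsep,topsep=2pt]
\item $\ell(\cdot,z)$ is $C^2$ on $\cO$, and its $C^2$ norm on each compact set is bounded uniformly in $z$.
\item The covariance of the gradient noise is positive definite on every tangent space of $\cO$.
\item Every critical point of $L$ in $\cO$ has an invertible Hessian.
\end{enumerate}
\end{assumption}

Let $\cB$ be the event that the sequence $[\theta_t]$ stays in a compact subset of $\cO$. When $\cO=\cM$, this event always occurs.

\section{Matrix Symmetry and Self-Preconditioning}\label{sec:theory}

\subsection{Noether Flow and Self-Annealing}

Differentiating \eqref{eq:sym} in $M$ gives $\nabla\ell\,\theta^\top=0$. The Noether charge $\theta\theta^\top$ therefore obeys
\begin{equation}\label{eq:noether}
\theta_{t+1}\theta_{t+1}^\top=\theta_t\theta_t^\top+\eta^2\,\nabla\ell(\theta_t,z_t)\nabla\ell(\theta_t,z_t)^\top .
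\end{equation}
The charge only grows, so the rank stays full and there is no finite fixed point. Our first result says that this growth is exactly what makes the model converge.

\begin{theorem}\label{thm:anneal}
Let $\eta>0$ be arbitrary, and let $\theta_0$ be any matrix of full row rank with $[\theta_0]\in\cO$. Almost surely on $\cB$,
\begin{enumerate}[label=(\arabic*),noitemsep,topsep=2pt]
\item all singular values of $t^{-1/4}\theta_t$ stay bounded away from $0$ and $\infty$;
\item $[\theta_t]$ converges to a local minimum $v$ of $L$;
\item $\displaystyle\sum_{s<t}\big(L(\theta_s)-L(v)\big)=(1+o(1))\,\frac{\|\theta_t\|^2}{4\eta}$.
\end{enumerate}
\end{theorem}

\subsection{The Preconditioner in the Degenerate Directions}\label{sec:chart}

Fix a critical point $v$. Rotate the columns of each block so that $v=[[I,0]]$; SGD is equivariant under this rotation. Near $v$ we can write $\theta=A[I,w]$. The loss depends only on $w$, which ranges over the $n$-dimensional space $\cT$ of matrices with diagonal blocks of size $k_i\times p_i$. The factor $A$ is the degenerate variable. Put
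\[
G_t=\nabla_w\ell([I,w_t],z_t),\qquad P_t=\eta(A_t^\top A_t)^{-1}.
\]
By the chain rule, $\nabla\ell(\theta_t,z_t)=A_t^{-\top}[-G_tw_t^\top,\,G_t]$. Hence $A_{t+1}=A_t(I+P_tG_tw_t^\top)$ and $A_{t+1}w_{t+1}=A_t(w_t-P_tG_t)$, which gives
\begin{align}
w_{t+1}&=w_t-(I+P_tG_tw_t^\top)^{-1}P_tG_t\,(I+w_t^\top w_t),\label{eq:w}\\
P_{t+1}^{-1}&=P_t^{-1}+G_tw_t^\top+w_tG_t^\top+w_tG_t^\top P_tG_tw_t^\top.\label{eq:P}
\end{align}
Near $v$, SGD thus takes the preconditioned step $-P_tG_t$. We separate the size of $P_t$ from its shape by writing
\[
P_t=\gamma_tK_t^{-1},\qquad\gamma_t=(2t)^{-1/2}.
\]

Let $\cH$ and $\cS$ be the Hessian of $L$ and the covariance of $G$ at $w=0$, viewed as operators on $\cT$. Let $\Sigma=\E[GG^\top]\in\R^{k\times k}$, also at $w=0$. With weight decay, the noise equilibrium condition of Ref.~\cite{zwlw} for all symmetric $X$ reads $\E[\nabla\ell\,\nabla\ell^\top]\propto\theta\theta^\top$. At $\theta=A[I,0]$ this is $(A^\top A)^2\propto\Sigma$. We therefore call $K=\Sigma^{1/2}$ \emph{the noise equilibrium}. Since $t^{-1}\sum_{s<t}G_sG_s^\top\to\Sigma$ when $w_t\to0$, convergence to the noise equilibrium means that
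\begin{equation}\label{eq:shampoo}
P_t=(I+o(1))\Big(2\sum_{s<t}G_sG_s^\top\Big)^{-1/2}.
\end{equation}
Such sums start once the iterates remain in the chart. The right side is the preconditioner of one-sided Shampoo. It is full-matrix AdaGrad when $D=p_1=1$, and diagonal AdaGrad when all $k_i=p_i=1$.

To find the true limit, we must average \eqref{eq:P} over the fluctuations of $w$. Suppose that $v$ is a local minimum. For $K\succ0$, let $\cK$ be the operator $w\mapsto Kw$ on $\cT$, and let $\cV(K)\succ0$ solve the Lyapunov equation
\begin{equation}\label{eq:lyap}
\cH\cV\cK+\cK\cV\cH=\cS .
\end{equation}
This is the rescaled stationary covariance of $w$ when $K$ is frozen. Define $Y(K)=\E[(\cH\xi)\xi^\top]$, where $\xi\in\cT$ is centered with covariance $\cV(K)$. The \emph{averaged Noether flow} is
\begin{equation}\label{eq:ode}
\dot K=F(K):=Y(K)+Y(K)^\top-K .
\end{equation}
A \emph{complete orbit} is a solution that is defined for all real times and stays in a compact set of positive definite matrices.

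\begin{proposition}\label{prop:ode}
Almost surely on $\cB\cap\{[\theta_t]\to v\}$, every limit point of $K_t$ lies on a complete orbit of \eqref{eq:ode}. If $K_t$ converges, its limit is a zero of $F$.
\end{proposition}

\subsection{Monotonicity and Fixed Point Theorem}

The following lemma controls the flow without any relation between the noise and the Hessian.

\begin{lemma}\label{lem:mono}
Let $H,\Sigma\succ0$. For $K\succ0$, let $V(K)$ be the unique solution of $HVK+KVH=\Sigma$. Then for all $K,K'\succ0$,
\[
\Tr\big[(K-K')\,(V(K)-V(K'))\big]\le0 .
\]
\end{lemma}

\begin{theorem}\label{thm:fixed}
Let $v$ be a local minimum at which one of the following holds.
\begin{enumerate}[label=(\alph*),noitemsep,topsep=2pt]
\item The Hessian is a Kronecker product: $\cH w=HwH'$ with $H,H'\succ0$. The noise is arbitrary.
\item $\cS$ is a scalar multiple of $\cH$. The Hessian is arbitrary.
\item For some choice of the rotation in Section~\ref{sec:chart}, both $\cH$ and $\cS$ are diagonal in the entries of $w$.
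\item All $k_i$ equal $1$. The Hessian and the noise are arbitrary.
\end{enumerate}
Then there is a matrix $K_*\succ0$, determined by $\cH$ and $\cS$ alone, with the following property. For every $\eta$ and every $\theta_0$, almost surely on $\cB\cap\{[\theta_t]\to v\}$,
\[
K_t\to K_*\qquad\text{and}\qquad\frac{\theta_t^\top\theta_t}{\eta\sqrt{2t}}\to\begin{pmatrix}K_*&0\\0&0\end{pmatrix}.
\]
In cases (b), (c) and (d), $K_*=\Sigma^{1/2}$. In case (a), $K_*$ is given by the unique positive definite solution of
\begin{equation}\label{eq:fixed}
K=HV+VH,\qquad HVK+KVH=\Sigma ,
\end{equation}
and $K_*=\Sigma^{1/2}$ if and only if $H\Sigma=\Sigma H$.
\end{theorem}

Condition (a) holds for \emph{every} loss when $D=p_1=1$. In general it is the curvature model behind K-FAC \cite{kfac}. The matrix $\theta^\top\theta$ determines $\theta$ up to an orthogonal transformation of the rows, under which SGD is equivariant. So, apart from this transformation and the choice of local minimum, the rescaled weights keep no trace of the initialization or the learning rate.

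Case (a) separates two claims of Ref.~\cite{zwlw}. Independence of the initialization holds for all noise, whereas the limit is the noise equilibrium only for commuting noise. Some hypothesis on $(\cH,\cS)$ is needed for uniqueness: Appendix~\ref{app:example} gives an example with $k_1=p_1=2$ in which $F$ has more than one zero.

\subsection{Near-Optimality of the Fixed Point}

AdaGrad and one-sided Shampoo choose their preconditioner by minimizing the quantity that appears in their regret bounds \cite{adareg,xie}:
\[
J(K)=\Tr[K^{-1}\Sigma]+\Tr K,\qquad\min_{K\succ0}J(K)=J(\Sigma^{1/2})=2\Tr\Sigma^{1/2}.
\]
The best multiple of the identity gives $2\sqrt{k\Tr\Sigma}$, which can be larger by a factor close to $\sqrt k$. The next theorem shows that SGD loses at most a logarithmic factor, even when it misses the noise equilibrium. It needs none of the conditions (a)--(d), and no condition number enters the bound.

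\begin{theorem}\label{thm:opt}
Let $m$ be the least positive integer with $2^m\ge n$. For all $\cH,\cS\succ0$, every zero $K$ of $F$ satisfies $J(K)=2\Tr K$ and
\[
\Tr\Sigma^{1/2}\le\Tr K\le8(m+1)\Tr\Sigma^{1/2}.
\]
Consequently, almost surely on the part of $\cB$ where $K_t$ converges,
\[
\frac{\sqrt2}{4}\le\lim_{t\to\infty}\frac{\sum_{s<t}\big(L(\theta_s)-L(v)\big)}{\Tr\big[(\sum_{s<t}G_sG_s^\top)^{1/2}\big]}\le2\sqrt2\,(m+1).
\]
\end{theorem}

The denominator is the data-dependent term in the regret bound of one-sided Shampoo \cite{xie}.

\section{Applications}\label{sec:app}

\subsection{Full-Matrix AdaGrad and Linear Equilibrium Layers}

Any matrix variable $W\in\R^{k\times p}$ can be written as $W=U^{-1}B$. The parameter $\theta=[U,B]$ then has the symmetry \eqref{eq:sym}, and $\cO$ is the set where $U$ is invertible. This is a linear equilibrium layer \cite{deq}, whose output solves $h=(I-U)h+Bx$.

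\begin{corollary}\label{cor:deq}
Let $f(W,z)$ satisfy Assumption~\ref{ass} and have a strongly convex mean. Suppose that $p=1$, or that $f=\frac12\|Wx-y\|^2$. Run SGD on $f(U^{-1}B,z)$ from any $\theta_0$ with $U_0$ invertible. Almost surely on $\cB$, $W_t$ converges to the minimizer and case (a) of Theorem~\ref{thm:fixed} applies. Moreover, $\Pr(\cB)\to1$ as $\eta\to0$.
\end{corollary}

With $p=1$, one extra matrix factor gives plain SGD an asymptotically near-optimal full-matrix preconditioner on any such problem.

\subsection{Streaming Principal Component Analysis}

Let $D=1$, let $\Pi_\theta$ be the orthogonal projector onto the row space of $\theta$, and let $\ell(\theta,x)=\frac12\|x-\Pi_\theta x\|^2$. This nonconvex loss is defined on all of $\cM$, so no conditioning on $\cB$ is needed.

\begin{corollary}\label{cor:pca}
Let $x\in\R^N$ be bounded and centered, with a density. Suppose that its coordinates in an orthonormal basis $e_1,\dots,e_N$ are independent, with variances $\lambda_1>\dots>\lambda_N$. For every $k<N$, every $\eta>0$ and every $\theta_0$ of rank $k$, almost surely
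\[
\frac{\theta_t^\top\theta_t}{\eta\sqrt{2t}}\ \longrightarrow\ \Big(\sum_{j>k}\lambda_j\Big)^{1/2}\sum_{i\le k}\sqrt{\lambda_i}\;e_ie_i^\top .
\]
\end{corollary}

The loss sees only a subspace, yet the right singular vectors of $\theta_t$ recover the individual principal directions in order. In linear autoencoders a similar effect is obtained from weight decay \cite{kunin}. Here it comes from the noise alone.

\subsection{Well-Specified Models and Normalized Networks}

Condition (b) holds at the true parameter of a well-specified model trained with the negative log-likelihood, by the Fisher information identity. It also holds for realizable regression with independent isotropic label noise. Every block then obeys \eqref{eq:shampoo}, however strongly the Hessian couples the blocks. Condition (d) covers networks in which each trainable weight vector is normalized, and gives one AdaGrad step size per neuron.

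\section{Conclusion}

For losses that depend only on row spaces, we have described the long-time behavior of SGD at an arbitrary fixed learning rate. The growth of the Noether charge anneals the algorithm, and its shape preconditions it. Under the conditions of Theorem~\ref{thm:fixed}, this shape forgets the initialization and is optimal for the AdaGrad objective up to a logarithmic factor.

The results are asymptotic and do not bound the time needed to reach this regime. They assume isolated critical points and nondegenerate noise, which excludes interpolation. They also do not cover the symmetry $(U,W)\mapsto(UM,M^{-1}W)$ of matrix factorization, whose charge is indefinite. For general Hessians, we do not know whether \eqref{eq:ode} can have periodic orbits.

\appendix
\section{Proofs}

By exhausting $\cO$ with countably many compact sets, it suffices to work on the event that all $[\theta_t]$ lie in one compact set $\cU\subseteq\cO$. Martingale differences are set to zero after the first exit from $\cU$. We write $\E_t$ for expectation given $z_0,\dots,z_{t-1}$. Except in Appendix~\ref{app:cor}, the constants $c>0$ and those in $O(\cdot)$ and $o(\cdot)$ may depend on the sample path.

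We use the following standard fact \cite[\S12.13--12.14]{williams}. It extends by stopping to any martingale differences $\mu_t$ with finite conditional variances.
\begin{itemize}
\item[(M)] Almost surely, $\sum_t\mu_t$ converges if $\sum_t\E_t\mu_t^2<\infty$, and $\sum_{s<t}\mu_s=o\big(\sum_{s<t}\E_s\mu_s^2\big)$ otherwise.
\end{itemize}

\subsection{Growth of the Charge and Convergence to a Critical Point}

Put $C_t=\theta_t\theta_t^\top/\eta$, $R_t=(\theta_t\theta_t^\top)^{-1/2}\theta_t$ and $\Gamma_t=\nabla\ell(R_t,z_t)$. The rows of $R_t$ are orthonormal. By \eqref{eq:sym}, $\nabla\ell(M\theta,z)=M^{-\top}\nabla\ell(\theta,z)$. So \eqref{eq:sgd} and \eqref{eq:noether} become
\begin{equation}\label{eq:C}
[\theta_{t+1}]=[R_t-C_t^{-1}\Gamma_t],\qquad C_{t+1}=C_t+C_t^{-1/2}\Gamma_t\Gamma_t^\top C_t^{-1/2}.
\end{equation}
Assumption~\ref{ass} and compactness give deterministic $\beta,\sigma>0$ with $\|\Gamma_t\|\le\beta$ and $\E_t[\Gamma_t\Gamma_t^\top]\succeq\sigma I$.

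\begin{lemma}\label{lem:growth}
Almost surely, the eigenvalues of $\gamma_tC_t$ stay bounded away from $0$ and $\infty$.
\end{lemma}

\begin{proof}
The sequence $u_t=\Tr C_t^{-1}$ is nonincreasing. Squaring the second identity in \eqref{eq:C} gives
\begin{equation}\label{eq:upper}
\Tr C_{t+1}^2\le\Tr C_t^2+2\beta^2+\beta^4u_0^2,
\end{equation}
which proves the upper bound.

For the lower bound, write $C_{t+1}=C_t^{1/2}(I+X)C_t^{1/2}$, where $X=C_t^{-1}\Gamma_t\Gamma_t^\top C_t^{-1}\preceq\beta^2u_0^2I$. Then $(I+X)^{-1}\preceq I-c_0X$ with $c_0=(1+\beta^2u_0^2)^{-1}$. Hence $u_t-u_{t+1}\ge c_0\Tr[C_t^{-3}\Gamma_t\Gamma_t^\top]$. By convexity of $u\mapsto u^{-2}$,
\begin{equation}\label{eq:lower}
u_{t+1}^{-2}-u_t^{-2}\ge2c_0\zeta_t,\qquad\zeta_t:=u_t^{-3}\Tr[C_t^{-3}\Gamma_t\Gamma_t^\top].
\end{equation}
We have $0\le\zeta_t\le\beta^2$ and $\E_t\zeta_t\ge\sigma u_t^{-3}\Tr C_t^{-3}\ge\sigma/k^2$. By (M), $\liminf_tu_t^{-2}/t>0$.
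\end{proof}

This proves Theorem~\ref{thm:anneal}(1). Next let $L_t=L(\theta_t)$ and $g_t=\|\nabla L(R_t)\|$. The number $g_t$ is the norm of the gradient of $L$ on $\cM$ at $[\theta_t]$.

\begin{lemma}\label{lem:conv}
Almost surely, $[\theta_t]$ converges to a critical point of $L$, and $\sum_{t=T}^{2T}\gamma_tg_t^2=O(1)$ as $T\to\infty$.
\end{lemma}

\begin{proof}
By \eqref{eq:C} and Lemma~\ref{lem:growth}, the steps of $[\theta_t]$ have length $O(\gamma_t)$. Taylor's formula gives, for large $t$,
\begin{equation}\label{eq:descent}
L_{t+1}\le L_t-c\gamma_tg_t^2+O(\gamma_t^2)+\mu_t,\qquad\mu_t=-\big\langle\nabla L(R_t),\,C_t^{-1}(\Gamma_t-\E_t\Gamma_t)\big\rangle .
\end{equation}
Here $\E_t\mu_t^2=O(\gamma_t^2g_t^2)$. Let $E_t=\sum_{1\le s<t}\gamma_sg_s^2$. Summing \eqref{eq:descent} and using (M) gives $cE_t\le O(\log t)+o(E_t)$, so $E_t=O(\log t)$. Splitting time into dyadic blocks then gives $\sum_t\gamma_t^2g_t^2<\infty$. By (M), the series $\sum_t\mu_t$ converges. Summing \eqref{eq:descent} over $[T,2T]$ now proves the second claim.

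For each $\epsilon>0$ and all large $t$ with $g_t\ge\epsilon$, \eqref{eq:descent} gives
\begin{equation}\label{eq:drop}
L_{t+1}\le L_t-\tfrac12c\epsilon^2\gamma_t+\mu_t .
\end{equation}
There are finitely many critical points in $\cU$. If $L_t$ did not converge, it would make infinitely many upward crossings, in steps tending to zero, of a closed interval that contains none of their values. During these crossings $g_t$ is bounded below. This contradicts \eqref{eq:drop} and the convergence of $\sum_t\mu_t$. So $L_t$ converges.

Suppose that $[\theta_t]$ has a limit point that is not critical. Take a ball of radius $2r$ around it on which the gradient norm is at least $\epsilon$. After each late visit to the ball of radius $r$, the iterates remain in the larger ball over a time interval on which $\sum\gamma_t$ exceeds a fixed positive constant. By \eqref{eq:drop}, $L_t$ drops by a fixed amount on each such interval, which is impossible. Thus all limit points are critical. They are finitely many and the steps tend to zero, so there is only one.
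\end{proof}

\subsection{Averaging: Proofs of Theorem~\ref{thm:anneal} and Proposition~\ref{prop:ode}}

Fix a critical point $v$ and work on the event $[\theta_t]\to v$, in the coordinates of Section~\ref{sec:chart}. Martingale differences are also set to zero whenever $[\theta_t]$ is outside a fixed small neighborhood of $v$. This affects only finitely many terms.

We have $w_t\to0$ and $\theta_t\theta_t^\top=A_t(I+w_tw_t^\top)A_t^\top$. By Lemma~\ref{lem:growth}, $K_t$ eventually stays in a compact set of positive definite matrices. Since $\cH$ is invertible, $\|w_t\|=O(g_t)$. Lemma~\ref{lem:conv} therefore gives
\[
\sum_{t=T}^{2T}a_t=O(1),\qquad a_t:=\gamma_t\|w_t\|^2+\gamma_t^2 .
\]
In particular $\sum_t\gamma_ta_t<\infty$.

Call a sequence $e_t$ \emph{negligible} if $\max_{T\le T'\le2T}\big\|\sum_{t=T}^{T'}e_t\big\|\to0$ as $T\to\infty$. Sequences that are $o(a_t)$ are negligible, and so are the terms of a convergent series. By (M), so are martingale differences with conditional variance $O(\gamma_ta_t)$.

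Since $\gamma_{t+1}/\gamma_t=1-\gamma_t^2+O(\gamma_t^4)$, equations \eqref{eq:w} and \eqref{eq:P} give
\begin{align}
w_{t+1}-w_t&=-\gamma_tK_t^{-1}G_t+O(a_t),\label{eq:dw}\\
K_{t+1}-K_t&=\gamma_t(G_tw_t^\top+w_tG_t^\top)-\gamma_t^2K_t+o(\gamma_t^2).\label{eq:dK}
\end{align}
For $x,y\in\cT$, let $x\otimes y$ be the operator $w\mapsto x\langle y,w\rangle$. Then
\begin{equation}\label{eq:moments}
\E_tG_t=\cH w_t+o(\|w_t\|),\qquad\E_t[G_t\otimes G_t]=\cS+o(1).
\end{equation}

\begin{lemma}\label{lem:avg}
Let $\Phi$ be a $C^1$ map from positive definite matrices $K$ to symmetric operators on $\cT$, and put $\Phi_t=\Phi(K_t)$. Almost surely, the following sequence is negligible:
\[
2\gamma_t\langle w_t,\Phi_t\cK_t^{-1}\cH w_t\rangle-\gamma_t^2\Tr[\Phi_t\cK_t^{-1}\cS\cK_t^{-1}].
\]
\end{lemma}

\begin{proof}
The sequence $\phi_t=\langle w_t,\Phi_tw_t\rangle$ tends to zero, so its increments are negligible. By \eqref{eq:dw} and \eqref{eq:dK},
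\[
\langle w_{t+1},(\Phi_{t+1}-\Phi_t)w_{t+1}\rangle=O\big((\gamma_t\|w_t\|+\gamma_t^2)(\|w_t\|^2+\gamma_t^2)\big)=o(a_t).
\]
Using \eqref{eq:dw} again,
\[
\phi_{t+1}-\phi_t=-2\gamma_t\langle w_t,\Phi_t\cK_t^{-1}G_t\rangle+\gamma_t^2\langle\cK_t^{-1}G_t,\Phi_t\cK_t^{-1}G_t\rangle+o(a_t).
\]
The two displayed terms have conditional variances $O(\gamma_t^2\|w_t\|^2)$ and $O(\gamma_t^4)$, and both are $O(\gamma_ta_t)$. We may therefore replace the terms by their conditional means. The claim follows from \eqref{eq:moments}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anneal}(2)]
Suppose that $\cH$ has a negative eigenvalue. The symmetric operator $\tilde\cH=\cK^{-1/2}\cH\cK^{-1/2}$ is invertible and has the same signature as $\cH$. So the projector $\Pi$ onto its negative eigenspaces is nonzero and depends smoothly on $K$. Take $\Phi=\cK^{1/2}\Pi\cK^{1/2}$. Then
\[
\Phi\cK^{-1}\cH=\cK^{1/2}\Pi\tilde\cH\cK^{1/2}\preceq0 .
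\]
Since $\cS\succ0$, the trace in Lemma~\ref{lem:avg} is bounded below by a positive constant. The sequence in that lemma is thus eventually at most $-c/t$, which is not negligible. Hence convergence to $v$ has probability zero. There are finitely many critical points in $\cU$, so the limit is almost surely a local minimum.
\end{proof}

From now on $\cH\succ0$.

\begin{proof}[Proof of Theorem~\ref{thm:anneal}(3)]
We have $L_t-L(v)=(\frac12+o(1))\langle w_t,\cH w_t\rangle$. Taking the trace of \eqref{eq:P} gives
\[
\Tr P_{t+1}^{-1}-\Tr P_t^{-1}=(4+o(1))\,(L_t-L(v))+2\langle G_t-\E_tG_t,w_t\rangle .
\]
The last term has conditional variance $O(L_t-L(v))$. By (M),
\[
\Tr P_t^{-1}=(4+o(1))\sum_{s<t}(L_s-L(v))+O(1).
\]
Finally, $\Tr P_t^{-1}=\|A_t\|^2/\eta=(1+o(1))\|\theta_t\|^2/\eta$, and this tends to infinity.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ode}]
The operator $\cK^{-1}\cH$ has positive spectrum. So for each symmetric operator $Q$, the equation $\Phi\cK^{-1}\cH+\cH\cK^{-1}\Phi=Q$ has a unique symmetric solution, which is smooth in $K$. By \eqref{eq:lyap}, this solution satisfies $\Tr[\Phi\cK^{-1}\cS\cK^{-1}]=\Tr[Q\cV(K)]$. Let $Q$ range over a basis. Lemma~\ref{lem:avg} then shows that
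\[
\gamma_t\,w_t\otimes w_t-\gamma_t^2\cV(K_t)
\]
is negligible. In \eqref{eq:dK}, replacing $G_t$ by $\cH w_t$ makes a negligible error. Hence $K_{t+1}-K_t-\gamma_t^2F(K_t)$ is negligible.

Let $t_j\to\infty$ and put $K^j(s)=K_{\lfloor t_je^{2s}\rfloor}$. Since $\gamma_t^2=1/(2t)$, we obtain
\[
K^j(s)=K^j(0)+\int_0^sF(K^j(r))\,dr+o(1),
\]
locally uniformly in $s\in\R$. The integrals are uniformly Lipschitz in $s$. By the Arzel\`a--Ascoli theorem, a subsequence of $K^j$ converges locally uniformly to a complete orbit. If $K_t$ converges, this orbit is constant.
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:mono} and Theorem~\ref{thm:fixed}}

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
Make the substitutions
\begin{equation}\label{eq:congr}
K\to H^{-1/2}KH^{-1/2},\qquad V\to H^{1/2}VH^{1/2},\qquad\Sigma\to H^{-1/2}\Sigma H^{-1/2}.
\end{equation}
They preserve the trace pairing of $K$ with $V$ and reduce the claim to the case $H=I$. Then $V=\int_0^\infty e^{-rK}\Sigma e^{-rK}dr\succ0$.

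The derivative $\dot V$ of $V$ in a symmetric direction $E$ satisfies $\dot VK+K\dot V=-(VE+EV)$. Write $E=KX+XK$ with $X$ symmetric. Then
\begin{align*}
\Tr[E\dot V]&=\Tr[X(K\dot V+\dot VK)]=-2\Tr[XV(KX+XK)]\\
&=-\Tr[X\Sigma X]-2\Tr[XVXK]\le0 .
\end{align*}
The last equality uses $VK+KV=\Sigma$. Now take $E=K-K'$ and integrate along the segment from $K'$ to $K$.
\end{proof}

Let $\ptr$ be the linear map from operators on $\cT$ to $k\times k$ matrices defined by $\ptr(x\otimes y)=xy^\top$. It preserves traces and commutes with transposition. Factors that are powers of $\cK$, on either side of an operator, pass through $\ptr$ as the same powers of $K$. Since $\|xy^\top\|_*\le\|x\|\|y\|$, it does not increase the nuclear norm. We have $Y=\ptr(\cH\cV)$ and $\Sigma=\ptr\cS$, so \eqref{eq:lyap} gives
\begin{equation}\label{eq:YK}
YK+KY^\top=\Sigma .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
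By \eqref{eq:YK}, every solution of \eqref{eq:ode} satisfies
\begin{equation}\label{eq:traces}
\frac{d}{ds}\Tr K^2=2(\Tr\Sigma-\Tr K^2),\qquad\frac{d}{ds}\Tr K^{-1}=\Tr K^{-1}-\Tr[K^{-3}\Sigma].
\end{equation}
Since $\Tr[K^{-3}\Sigma]\ge\lambda_{\min}(\Sigma)(\Tr K^{-1})^3/k^2$, both traces stay bounded in forward time. A complete orbit therefore exists, inside any $\omega$-limit set. We show that the only complete orbit is the constant $K_*$. The theorem then follows from Proposition~\ref{prop:ode} and the identity $\gamma_t\theta_t^\top\theta_t/\eta=[I,w_t]^\top K_t[I,w_t]$.

\emph{Case (a).} Here $Y=HV$, where $V=\E[\xi H'\xi^\top]$ is symmetric. By \eqref{eq:YK}, $V$ is the matrix $V(K)$ of Lemma~\ref{lem:mono}. The operator $\mathcal LX=HX+XH$ on symmetric matrices is self-adjoint and positive definite, so $\|E\|_H^2=\Tr[E\,\mathcal L^{-1}E]$ defines a norm. The flow is $\dot K=\mathcal LV(K)-K$. For two solutions $K$ and $K'$, Lemma~\ref{lem:mono} gives
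\[
\frac12\frac{d}{ds}\|K-K'\|_H^2=\Tr\big[(K-K')(V(K)-V(K'))\big]-\|K-K'\|_H^2\le-\|K-K'\|_H^2 .
\]
Letting the starting time tend to $-\infty$ shows that any two complete orbits coincide. In particular a complete orbit equals its time shifts, so it is constant. Its value is the unique solution of \eqref{eq:fixed}.

If $H$ commutes with $\Sigma$, then $K=\Sigma^{1/2}$ and $V=\frac12H^{-1}\Sigma^{1/2}$ solve \eqref{eq:fixed}. For the converse, note that at any zero of $F$, identity \eqref{eq:YK} gives
\begin{equation}\label{eq:Omega}
Y=\tfrac12K+\Omega,\qquad\Omega^\top=-\Omega,\qquad\Sigma=K^2+\Omega K-K\Omega .
\end{equation}
If $K^2=\Sigma$, then $\Omega$ commutes with $K$, and $Y$ is normal. But $Y=HV$ has real spectrum, so it is symmetric. Thus $H$ commutes with $V$, and hence with $K=2HV$ and with $\Sigma$.

\emph{Cases (b) and (d).} If $\cS=\kappa\cH$, then $\cV=\frac\kappa2\cK^{-1}$, so $Y=\frac12\Sigma K^{-1}$. If all $k_i=1$, the matrices in \eqref{eq:YK} are diagonal, and again $Y=\frac12\Sigma K^{-1}$. This is the flow of case (a) with $H=\Sigma$ and $V(K)=\frac12K^{-1}$. Hence $K_*=\Sigma^{1/2}$.

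\emph{Case (c).} We first prove an inequality. Let $V,K\succ0$ satisfy $VK+KV=2\Lambda$ with $\Lambda\succ0$ diagonal. We claim that
\begin{equation}\label{eq:diagineq}
V_{\alpha\alpha}K_{\alpha\alpha}\ge\Lambda_{\alpha\alpha}\qquad\text{for every }\alpha .
\end{equation}
Put $Z=K^{-1/2}(K^{1/2}VK^{1/2})^{1/2}K^{1/2}$. This matrix has positive spectrum and satisfies $Z^2=VK$ and $ZK^{-1}Z^\top=V$. By the last identity and Cauchy--Schwarz, $Z_{\alpha\alpha}^2\le V_{\alpha\alpha}K_{\alpha\alpha}$.

Let $Z_+$ and $Z_-$ be the symmetric and antisymmetric parts of $Z$. We have $ZZ_++Z_+Z^\top=\Lambda+ZZ^\top\succ0$, so $Z_+\succ0$ by Lyapunov's theorem. Taking the symmetric part of $Z^2=VK$ gives $Z_+^2=\Lambda-Z_-^2\succeq\Lambda$. The square root is operator monotone, so $Z_+\succeq\Lambda^{1/2}$. Hence $Z_{\alpha\alpha}\ge\Lambda_{\alpha\alpha}^{1/2}$, which proves \eqref{eq:diagineq}.

Now let $h_{ij}$ and $s_{ij}$ be the diagonal entries of $\cH$ and $\cS$ at the index $\alpha=(i,j)$. The matrix $\Sigma$ is diagonal, with $\Sigma_{ii}=\sum_js_{ij}$. Apply the substitution \eqref{eq:congr}, with the diagonal operator $\cH$, to \eqref{eq:lyap}. Then \eqref{eq:diagineq} gives $\cV_{\alpha\alpha}K_{ii}\ge s_{ij}/(2h_{ij})$. Therefore
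\[
Y_{ii}=\sum_jh_{ij}\cV_{(i,j),(i,j)}\ge\frac{\Sigma_{ii}}{2K_{ii}},\qquad\frac{d}{ds}(K_{ii})^2\ge2\big(\Sigma_{ii}-(K_{ii})^2\big).
\]
On a complete orbit, integrating from $-\infty$ gives $(K_{ii})^2\ge\Sigma_{ii}$. In the same way, \eqref{eq:traces} gives $\sum_{i,j}(K_{ij})^2=\sum_i\Sigma_{ii}$. Together these force $K=\Sigma^{1/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}

Let $K$ be a zero of $F$, and let $\Omega$ be as in \eqref{eq:Omega}. That identity gives $\Tr[K^{-1}\Sigma]=\Tr K$. Hence $J(K)=2\Tr K$, and the lower bound follows from $\min J=2\Tr\Sigma^{1/2}$. The upper bound takes two steps.

\paragraph{Step 1: $\|\Omega\|_*\le\frac m2\Tr K$.}
We use a nuclear norm version of an inequality of Kahan \cite{kahan}. The operator $\cZ=\cK^{-1/2}\cH\cV\cK^{1/2}$ is similar to a product of two positive definite operators, so its spectrum is real. By \eqref{eq:lyap},
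\[
\mathcal P:=\cZ+\cZ^\top=\cK^{-1/2}\cS\cK^{-1/2}\succ0,\qquad\Tr\mathcal P=\Tr[K^{-1}\Sigma]=\Tr K .
\]
Choose an orthonormal basis in which $\cZ$ is upper triangular. In this basis, $(\cZ-\cZ^\top)_{ij}=\operatorname{sign}(j-i)\,\mathcal P_{ij}$.

Pad with zeros to size $2^m$, and halve the index set $m$ times. This writes $\cZ-\cZ^\top$ as a sum of $m$ block diagonal matrices. A diagonal block $\left(\begin{smallmatrix}X_1&X\\X^\top&X_2\end{smallmatrix}\right)$ of $\mathcal P$ contributes the block $\left(\begin{smallmatrix}0&X\\-X^\top&0\end{smallmatrix}\right)$. Its nuclear norm is $2\|X\|_*$, which is at most $\Tr X_1+\Tr X_2$ because $\mathcal P\succeq0$. Thus $\|\cZ-\cZ^\top\|_*\le m\Tr K$.

The same bound holds for
\[
\Theta:=\ptr(\cZ-\cZ^\top)=K^{-1/2}\Omega K^{1/2}+K^{1/2}\Omega K^{-1/2}.
\]
Solving for $\Omega$ gives $\Omega=\int_0^\infty M_r\Theta M_r\,dr$ with $M_r=K^{1/2}e^{-rK}$. We have $\int_0^\infty M_r^2\,dr=\frac12I$. Applying Cauchy--Schwarz to each term of a singular value decomposition of $\Theta$ gives $\|\Omega\|_*\le\frac12\|\Theta\|_*$.

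\paragraph{Step 2: narrow spectral bands.}
We now use only Step 1 and $\Sigma=K^2+\Omega K-K\Omega$. Both are homogeneous, so we may assume $\Tr K=1$. For $1\le j\le m(m+2)$, let $b_j=2^{-j/m}$, and let $\Pi_j$ be the spectral projector of $K$ for the interval $(b_j,2^{1/m}b_j]$. This interval has length at most $b_j/m$. Each eigenvalue outside these intervals is at most $2^{-m-2}\le1/(4k)$, so those eigenvalues sum to at most $1/4$. Hence
\[
\sum_jb_j\operatorname{rank}\Pi_j\ge\frac38 .
\]

Let $\Sigma_j$, $K_j$ and $\Omega_j$ be the compressions of $\Sigma$, $K$ and $\Omega$ to the range of $\Pi_j$. Then $\Sigma_j=K_j^2+E_j$, where $E_j=\Omega_jK_j-K_j\Omega_j$ is symmetric with trace zero. Subtracting the midpoint of the interval from $K_j$ shows that $\|E_j\|_*\le(b_j/m)\|\Omega_j\|_*$. Since $b_j^2I-\Sigma_j\preceq-E_j$, the positive parts satisfy
\[
\Tr(b_j^2I-\Sigma_j)_+\le\Tr(-E_j)_+=\tfrac12\|E_j\|_* .
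\]
For $x\ge0$ and $b>0$ we have $\sqrt x\ge b-(b^2-x)_+/b$. Also $\sum_j\|\Omega_j\|_*\le\|\Omega\|_*\le m/2$. Therefore
\[
\sum_j\Tr\Sigma_j^{1/2}\ge\sum_j\Big(b_j\operatorname{rank}\Pi_j-\frac{\|\Omega_j\|_*}{2m}\Big)\ge\frac38-\frac14=\frac18 .
\]

On the other hand, $\Tr\Sigma_j^{1/2}=\|\Sigma^{1/2}\Pi_j\|_*$. Every unit vector $x$ satisfies $\sum_j\|\Pi_jx\|\le\sqrt{m(m+2)}\le m+1$. Expanding $\Sigma^{1/2}$ in its eigenvectors gives $\sum_j\Tr\Sigma_j^{1/2}\le(m+1)\Tr\Sigma^{1/2}$. This proves the upper bound.

Finally, suppose that $K_t\to K$. By Proposition~\ref{prop:ode}, $F(K)=0$. By Theorem~\ref{thm:anneal}(3), the numerator in the last claim is $(\frac14+o(1))\sqrt{2t}\,\Tr K$. By (M) and \eqref{eq:moments}, the denominator is $(1+o(1))\sqrt t\,\Tr\Sigma^{1/2}$. \qed

\subsection{Proofs of Corollaries~\ref{cor:deq} and~\ref{cor:pca}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:deq}]
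The minimizer $W_*$ is the only critical point, so Theorem~\ref{thm:anneal} gives $W_t\to W_*$ on $\cB$. If $p=1$, condition (a) is automatic. For the square loss, let the rows of $[U_1,B_1]$ be an orthonormal basis of $v$, and those of $[U_2,B_2]$ an orthonormal basis of $v^\perp$. The two charts are related by
\[
W=(U_1+wU_2)^{-1}(B_1+wB_2)=W_*+U_1^{-1}wX+O(\|w\|^2),\qquad X=B_2-U_2W_* .
\]
The matrix $X$ is invertible because this is a change of charts. So (a) holds with $H=U_1^{-\top}U_1^{-1}$ and $H'=X\,\E[xx^\top]X^\top$.

It remains to bound $\Pr(\cB)$. Take $\cU=\{L\le L_0+3\}$, which is compact by strong convexity, and put $\bar\gamma_t=(t+\eta^{-2})^{-1/2}$. All constants are now deterministic and independent of $\eta\le1$. The eigenvalues of $C_0$ are of order $1/\eta$.

Fix a small $\epsilon>0$. By Azuma's inequality and a union bound, with probability tending to one as $\eta\to0$, the martingale part of $\sum_{s<t}\zeta_s$ is at most $\epsilon(t+\eta^{-2})$ in absolute value for all $t$. On this event, \eqref{eq:upper} and \eqref{eq:lower} keep the eigenvalues of $\bar\gamma_tC_t$ in a fixed interval $[c,1/c]$ until the exit from $\cU$. Stop the process when it leaves $\cU$ or when this eigenvalue bound fails.

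For small $\eta$, \eqref{eq:descent} holds with $\bar\gamma_t$ in place of $\gamma_t$ at every step before stopping. Taking expectations in the stopped sum gives $\E\sum_{s<t}\bar\gamma_sg_s^2=O(1+\log(1+\eta^2t))$. Splitting time at the points $2^j\eta^{-2}$ then gives $\E\sum_t\mu_t^2=O(\eta)$. By Doob's inequality, $\sup_t|\sum_{s<t}\mu_s|\to0$ in probability.

To leave $\cU$, the loss must rise from $L_0+1$ to $L_0+3$ in steps of size $O(\eta)$. In this range $g_t$ is bounded below, so each increment is at most $\mu_t$ when $\eta$ is small. The probability of such a rise therefore tends to zero.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pca}]
Up to a term independent of $\theta$, the loss is $-\frac12x^\top\Pi_\theta x$. Its derivative in a nonzero tangent direction is a nonzero quadratic form in $x$. This has positive variance because $x$ has a density.

The critical points of $L$ are the subspaces spanned by $k$ of the vectors $e_i$. At such a subspace, split $x=(x',x'')$ accordingly. Then
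\[
x^\top\Pi_{[I,w]}x=\|x'\|^2+2x'^\top wx''+\|wx''\|^2-\|w^\top x'\|^2+O(\|w\|^3).
\]
So $\cH$ and $\cS$ are diagonal, with entries $\lambda_i-\lambda_j$ and $\lambda_i\lambda_j$, for $e_i$ inside and $e_j$ outside the subspace. Thus Assumption~\ref{ass} holds with $\cO=\cM$, and the span of $e_1,\dots,e_k$ is the only local minimum. There $\Sigma=(\sum_{j>k}\lambda_j)\diag(\lambda_1,\dots,\lambda_k)$. Apply Theorem~\ref{thm:anneal} and case (c) of Theorem~\ref{thm:fixed}.
\end{proof}

\section{A Hessian with Several Fixed Points}\label{app:example}

Let $D=1$ and $k_1=p_1=2$. Let $\cH$ act on column $j$ of $w$ by a matrix $H_j$. Let the two columns of $G$ be uncorrelated, with covariances $\Sigma_j$. Then $Y=Y_1+Y_2$, where $Y_jK+KY_j^\top=\Sigma_j$ and $H_j^{-1}Y_j$ is symmetric. With $O=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, the identity $H_jOH_j=(\det H_j)O$ gives
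\[
Y_j=\tfrac12(\Sigma_j+\omega_jO)K^{-1},\qquad\omega_j=\frac{\Tr[H_jO\Sigma_jK^{-1}]}{\Tr[H_jK^{-1}]} .
\]
In any rotated basis, take $K=\diag(\kappa_1,\kappa_2)$ with $\kappa_i=\sqrt{\Sigma_{ii}}$. The diagonal of $F(K)$ vanishes, and its off-diagonal entry is $\psi/(2\kappa_1\kappa_2)$, where
\[
\psi=\Sigma_{12}(\kappa_1+\kappa_2)+(\omega_1+\omega_2)(\kappa_1-\kappa_2).
\]

Fix a unit vector $x$, and set
\[
\Sigma_j=q_jxx^\top+\epsilon I,\qquad H_j=(x+\tau_jOx)(x+\tau_jOx)^\top+\epsilon I,
\]
with $(q_1,\tau_1)=(0.1,\,0.01)$ and $(q_2,\tau_2)=(0.9,\,-0.25)$. Rotate the basis so that $x=(x_1,x_2)$ with $x_1>x_2>0$. As $\epsilon\to0$,
\[
\frac{\psi}{x_2}\to x_1(x_1+x_2)+(x_1-x_2)\sum_{j=1}^2\frac{q_j\tau_j\,\big(x_1+x_2+\tau_j(x_2-x_1)\big)}{x_2(x_1+\tau_jx_2)^2/x_1+(x_2-\tau_jx_1)^2}.
\]
At $x_2=10^{-6}$, $10^{-2}$ and $0.6$, this limit lies in $(6,7)$, $(-3,-2)$ and $(1,2)$, respectively. For small $\epsilon>0$, the function $\psi$ therefore vanishes at two different values of $x_2$. The corresponding zeros of $F$ are distinct, because their smallest eigenvalues $(x_2^2+2\epsilon)^{1/2}$ differ.

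\end{document}
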